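# Thompson Sampling With Change Detection: A Counterexample to a Regret Bound and a Short Proof With Periodic Probing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dynamic spectrum access, a secondary user must track the best of $K$ channels while their statistics change. Ye, Wang and Wang proposed Thompson sampling with change detection (TSCD) for this task and stated a regret bound for it. We show that the bound is false in general, so it cannot be proved as stated. For every fixed number $V\ge2$ of stationary segments, we give two Bernoulli channels and logarithmic detection windows that meet its hypotheses. The regret is at least $T/10$ for large horizons $T$, whereas the bound is $o(T)$. We also prove the same inequality for TSCD with one added rule, periodic probing of the channels. This proof assumes Bernoulli channels, changes of every channel by the margin used in the original argument, and segments of at least $Kw^2$ slots, where $w$ is the larger window parameter. It rests on Hoeffding's inequality and counting, and uses no regret theorem for Thompson sampling.**

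***Index Terms*—Change detection, dynamic spectrum access, forced exploration, regret analysis, Thompson sampling.**

## I. Introduction

A secondary user (SU) that senses one channel per slot learns only about the channels it chooses. When the primary traffic changes, the SU must discard outdated observations, including those of channels that it has stopped sensing.

In [1], Ye, Wang and Wang combine Thompson sampling (TS) with two change detection (CD) tests on each channel. Their main result, [1, Theorem 1], bounds the regret of the resulting TSCD algorithm. It is restated as (2) below.

In this paper, we look for a simple proof of that bound. For the algorithm as published, no proof exists, because the statement is false. Our positive result therefore falls short of the original claim: it keeps the inequality, but it adds a rule to the algorithm and gives an explicit meaning to the requirement that segments be long enough. The results are as follows.

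- We prove (2) for TSCD with periodic probing, for Bernoulli channels under conditions (A1) and (A2) of Section III. A single form of Hoeffding's inequality controls false alarms, missed changes and posterior samples. We need no stationary regret bound, expected-delay estimate or renewal argument.
- We show that, without probing, TSCD can have linear regret under the same conditions and violate (2). In the example, all idle probabilities lie in $(0,1)$, each segment has a unique best channel, and every channel changes by at least $0.2$ at every boundary.

Section II reviews earlier work, and Section III states the model and the bound. Section IV gives the short proof, Section V gives the counterexample, and Section VI concludes.

## II. Related Work

Forced exploration is a standard part of CD based bandit algorithms, and we claim no novelty for it. In [2], periodic exploration and a two-window test are combined with an upper confidence bound (UCB) rule. The analysis uses four lemmas, on stationary regret, false alarms, detection probability and expected delay, joined by a renewal argument. The proof in [1] borrows the last three and adds a logarithmic TS bound of the kind proved in [3]. In [4] and [5], forced exploration is combined with resets of individual arms. In [6] and [7], the analysis is modular and takes the regret bound of a stationary algorithm as an input.

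Our proof avoids that input by letting the probes supply the observations needed for learning. This device is used for greedy policies in [8], where exponential tail bounds are summed along the exploration schedule. We apply it to posterior samples through the beta-binomial relation used in [9]. The price is a cruder dependence on the gaps between channels. Like [1], we assume that every channel changes at each boundary, while [2] needs only one to change.

The risk of exploring too little is also known. In [10], small stationary regret is shown to force large regret when a rarely sampled arm improves. This does not by itself refute [1], since logarithmic regret is attainable when all arms change and all are reset together [11]. In [12], old observations lock UCB onto an inferior arm. Our example uses the same mechanism, and shows that it persists for TS even when the sensed channel is correctly reset after every change.

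## III. System Model

### A. Non-Stationary Environment

There are $K\ge2$ channels and $T=V\tau$ slots, divided into $V$ segments of length $\tau$. In segment $v$, channel $k$ is idle (state 1) with probability $p_{k,v}$, independently across slots and channels. Write

$$p_v^*=\max_k p_{k,v},\qquad \varepsilon_{k,v}=p_v^*-p_{k,v},\qquad \Delta_{k,v}=|p_{k,v+1}-p_{k,v}|,$$

and $\Delta_v=\max_k\Delta_{k,v}$. The quantity $\Delta_V$ refers to a change beyond the horizon, and we give it any fixed value in $(0,1]$. If the SU senses channel $a_t$ in slot $t$, its regret is

$$R(T)=\mathbb E\Big[\sum_{v=1}^V\ \sum_{t=(v-1)\tau+1}^{v\tau}\varepsilon_{a_t,v}\Big].\tag{1}$$

### B. Problem Formulation

Fix positive integers $w_1<w_2$ and set $\delta_i=\sqrt{\ln(2KT^2)/w_i}$. Throughout, $w$ denotes $w_2$.

**Algorithm 1 (TSCD [1]).** Each channel $k$ has a history $\mathcal H_k$, initially empty. In slot $t$:

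1. For each $k$, draw $\theta_k(t)\sim\mathrm{Beta}(1+s,1+n-s)$, where $\mathcal H_k$ has $n$ entries, of which $s$ are ones.
2. Sense $a_t=\arg\max_k\theta_k(t)$ and append the observation to $\mathcal H_{a_t}$.
3. Raise an alarm if, for some $i\in\{1,2\}$, this history has at least $2w_i$ entries and the averages of the two halves of its last $2w_i$ entries differ by more than $\delta_i$. On an alarm, empty $\mathcal H_{a_t}$.

The claim of [1, Theorem 1] is that Algorithm 1 satisfies

$$R(T)\le\sum_{v=1}^V(\tilde R_v+C_v)+\sum_{v=1}^V2\min(\tau,Q_v)+2V,\tag{2}$$

where $C_v$ depends only on $p_{1,v},\dots,p_{K,v}$, and

$$\tilde R_v=\sum_{k:\,\varepsilon_{k,v}>0}\frac{\varepsilon_{k,v}(\ln T+\ln\ln T)}{d(p_v^*\|p_{k,v})},\qquad 
Q_v=\min_{i=1,2}\left\{\frac{\sqrt{w_i\ln(2KT^2)}}{2\Delta_v}+\frac{9\tau}{2}\sqrt{\frac2{w_i}}\right\}.$$

Here $d$ is the Bernoulli Kullback–Leibler divergence. We work under two conditions:

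- **(A1)** $\Delta_{k,v}\ge\delta_2+c$ for all $k$ and all $v<V$, where $c=\sqrt{2\ln(2T)/w}$.
- **(A2)** $\tau\ge Kw^2$.

In [1], every change is assumed to reach the threshold, and the proof takes the excess to be this $c$. Condition (A2) is our quantification of the requirement in [1] that $\tau$ be large enough for detection.

## IV. TSCD With Periodic Probing

### A. Challenges

The starting point and the length of a history depend on earlier observations. To handle this, we draw all randomness in advance, as in the reward-stack model [13].

For each $k$ and $v$, take a *stack* $X_{k,v}(1),\dots,X_{k,v}(\tau)$ of Bernoulli variables with mean $p_{k,v}$. The $i$-th observation of channel $k$ in segment $v$ is $X_{k,v}(i)$. Take also uniform variables $U_k(t)$ on $[0,1]$, and let $\theta_k(t)$ be the $U_k(t)$-quantile of the current beta distribution. All stack entries and uniform variables are independent.

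This construction does not change the law of the run. It defines the sample that *would* be drawn in slot $t$ from any fixed list of stack entries, so we can take union bounds over such lists.

We use Hoeffding's inequality [14] in the following form. If $Z$ is a sum of $2n$ independent variables, each confined to an interval of length one, then

$$\mathbb P[Z-\mathbb EZ\ge nx]\le e^{-nx^2},\qquad x\ge0.\tag{3}$$

### B. Change Detection

*Lemma 1:* Under (A1), there is an event $G$ with $\mathbb P[G^c]\le(2+K/4)/T$ on which the following hold, however the sensed channels are chosen.

(i) A history whose entries all come from one segment raises no alarm.

(ii) Suppose that a channel enters segment $v+1$ with a history ending in $w$ observations from segment $v$, and is sensed at least $w$ times in segment $v+1$. Then it raises exactly one alarm in that segment, at one of its first $w$ observations.

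*Proof:* Let $G$ be the event that both of the following hold.

- For $i=1,2$, the two half-averages of every block of $2w_i$ consecutive entries of a stack differ by at most $\delta_i$.
- For every $k$ and $v<V$, the average of every block of $w$ consecutive entries of $X_{k,v}$ differs by more than $\delta_2$ from the average of the first $w$ entries of $X_{k,v+1}$.

By (3), each of the at most $2KT$ conditions of the first kind fails with probability at most $2e^{-w_i\delta_i^2}=1/(KT^2)$. Each of the at most $KT$ conditions of the second kind fails with probability at most $e^{-wc^2}=1/(4T^2)$. This bounds $\mathbb P[G^c]$.

The first kind gives (i). In (ii), if the first $w-1$ observations raise no alarm, the second kind forces one at the $w$-th. After an alarm the history is empty, so (i) excludes another in the same segment. ∎

### C. Posterior Samples

*Lemma 2:* Let $s$ be a sum of $n\ge0$ independent Bernoulli variables. Given $s$, let $\theta\sim\mathrm{Beta}(1+s,1+n-s)$. Let $p,y\in[0,1]$ and $x>0$.

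(i) If all the means are at most $p$, then $\mathbb P[\theta\ge p+x]\le e^{-nx^2}$. If all are at least $p$, then $\mathbb P[\theta\le p-x]\le e^{-nx^2}$.

(ii) $\mathbb P[\theta\le y\mid s]\le1-(1-y)^{n+1}\le(n+1)y$.

*Proof:* Realize $\theta$ as the $(s+1)$-th smallest of $n+1$ independent uniform variables, independent of $s$. It is at least their minimum, which gives (ii).

For (i), we may assume $p+x\le1$. Let $B$ count those among the first $n$ uniform variables that are below $p+x$. If $\theta\ge p+x$, then $s-B\ge0$. Since $\mathbb E[s-B]\le-nx$, the first bound follows from (3). Replacing $(\theta,s)$ by $(1-\theta,n-s)$ gives the second. ∎

### D. Periodic Probing

**Algorithm 2 (TSCD with probing).** Fix an integer $\ell\ge1$. Run Algorithm 1, except that in slots $t=i\ell$, $i=1,2,\dots$, the SU senses channel $1+(i\bmod K)$.

These slots are called *probes*. Their observations are stored and tested like all others.

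### E. Regret Analysis

Define the finite constant

$$A_v=2\sum_{k:\,\varepsilon_{k,v}>0}\varepsilon_{k,v}\sum_{m\ge1}m^2e^{-m\varepsilon_{k,v}^2/8},$$

which depends only on $p_{1,v},\dots,p_{K,v}$.

*Theorem 1:* For Bernoulli channels satisfying (A1), and for $\tau\ge2wK\ell$, Algorithm 2 has

$$R(T)\le\underbrace{K\ell\sum_{v=1}^VA_v}_{(a)}+\underbrace{2wK\ell V+\frac T\ell}_{(b)}+\underbrace{2+\frac K4}_{(c)}.\tag{4}$$

Under (A1) and (A2), Algorithm 2 with $\ell=\lceil\sqrt w\,\rceil$ satisfies (2) with $C_v=KA_v^2$.

Term (a) pays for misleading posterior samples, term (b) for the start of each segment and for the probes, and term (c) for failure of the detector.

*Proof of Theorem 1:* Any $K\ell$ consecutive slots contain a probe of every channel. Each channel is therefore sensed at least $2w$ times in each segment. On $G$, for every $k$ and $v$ there is a $j\in\{0,\dots,w\}$ such that

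$$\mathcal H_k=\big(X_{k,v}(j+1),\dots,X_{k,v}(m)\big)\tag{5}$$

after the $m$-th observation of channel $k$ in segment $v$, whenever $m\ge w$. For $v=1$, this is Lemma 1(i) with $j=0$. If it holds for $v$, the history ends that segment with at least $w$ entries, so Lemma 1(ii) gives it for $v+1$.

We begin with term (a). Call the $u$-th slot of a segment *late* if $u>2wK\ell$. Fix $k$, $v$ and $x>0$. If channel $k$ has been sensed $m$ times in segment $v$ before the late slot $u$, then $m\ge2w$ and $u\le(m+1)K\ell$. For a given $m$, there are thus at most $mK\ell$ values of $u$ and at most $w+1\le m$ values of $j$. The list in (5) has length at least $m/2$.

Apply Lemma 2(i) to each fixed triple $(m,u,j)$. The expected number of late slots of segment $v$ in which $G$ holds and $\theta_k(t)\ge p_{k,v}+x$ is at most

$$K\ell\sum_{m\ge1}m^2e^{-mx^2/2}.\tag{6}$$

The same bound holds for $\theta_k(t)\le p_{k,v}-x$.

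Fix a best channel $k^*$ of segment $v$. If a suboptimal channel $k$ is chosen outside a probe, then $\theta_k(t)\ge\theta_{k^*}(t)$. Hence

$$\theta_k(t)\ge p_{k,v}+\varepsilon_{k,v}/2\qquad\text{or}\qquad\theta_{k^*}(t)\le p_v^*-\varepsilon_{k,v}/2.$$

Using (6) for both cases, multiplying by $\varepsilon_{k,v}$ and summing gives term (a).

Next, at most $2wK\ell V$ slots are not late, and at most $T/\ell$ are probes. Each costs at most one, which gives term (b). The event $G^c$ contributes at most $T\,\mathbb P[G^c]$, which gives term (c). This proves (4).

It remains to deduce (2). Since $w_1<w$,

$$2Q_v\ge9\sqrt2\,\tau/\sqrt w.\tag{7}$$

If $w\le162$, then $2\min(\tau,Q_v)\ge\tau$, and (2) follows from $R(T)\le T$. Otherwise, $\ell\le2\sqrt w$ and (A2) give

$$2wK\ell\le\frac{4\tau}{\sqrt w}\le\tau,\qquad K\ell A_v\le Kw+KA_v^2\le\frac{\tau}{\sqrt w}+C_v,\qquad\frac K4\le\frac{\tau}{\sqrt w}.$$

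Thus (4) applies, and with $T/\ell\le T/\sqrt w$ it yields

$$R(T)\le\sum_{v=1}^VC_v+\frac{7T}{\sqrt w}+2.$$

By (7) and $w>162$, we have $7\tau/\sqrt w\le2\min(\tau,Q_v)$. This proves (2). ∎

Theorem 1 uses independence across slots. We make no such claim for the Markovian channels also considered in [1].

## V. TSCD Without Probing

### A. Challenges

A detection window counts observations of a channel, so it does not advance while that channel is ignored. The delay estimate [1, Eq. (20)] is attributed to [2]. There, forced exploration converts a number of observations into a number of slots [2, Lemma 4]. Algorithm 1 has no such mechanism.

In our example, both channels are initially poor and then improve. Channel 1 is reset first, while channel 2 keeps its pessimistic posterior. With constant probability, channel 2 is never sensed again, although it has become the better channel.

### B. Regret Analysis

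*Theorem 2:* Fix $V\ge2$, and let $K=2$, $w_1=\lceil100\ln(4T^2)\rceil$ and $w_2=2w_1$. There are idle probabilities in $(0,1)$, independent of $\tau$ and with a unique best channel in each segment, such that for all large $\tau$, conditions (A1) and (A2) hold and Algorithm 1 has

$$R(T)\ge T/10.$$

The right-hand side of (2) is $O(T/\sqrt{\ln T})$ for this family. Hence (2) fails for Algorithm 1, whatever the constants $C_v$.

*Proof of Theorem 2:* We first construct the channels. By dominated convergence, there is an $\eta\in(0,0.1]$ with

$$\sum_{n\ge0}\min\{(n+1)\eta,\ e^{-n/100}\}\le\frac1{2V}.\tag{8}$$

Put $\beta=10/\eta^2\ge1000$. Choose $\alpha\in(0,\eta/2]$ so small that $(1-3\alpha)^\beta\ge e^{-1/2}$, and set

$$(p_{1,v},p_{2,v})=\begin{cases}(2\alpha,\ \alpha),&v=1,\\(0.4,\ 0.9),&v\text{ even},\\(0.2,\ 0.7),&v\ge3\text{ odd}.\end{cases}$$

All limits below are for $\tau\to\infty$. Every change is at least $0.2$, and $\delta_i=\sqrt{2\ln(2T)/w_i}\le0.1$. Thus (A1) holds, as does its analogue for $w_1$. Since $w=400\ln\tau+O(1)$, condition (A2) holds for large $\tau$, and the right-hand side of (2) is $O(T/\sqrt{\ln T})$.

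Let $n_0=\lceil\beta\ln\tau\rceil$, which exceeds $2w$ for large $\tau$. Let $N_k$ be the number of observations of channel $k$ in segment 1.

*Step 1: With probability $1-o(1)$, $G$ holds and $N_1,N_2\ge n_0$.* On $G$, segment 1 has no alarm, so each history is an initial part of its stack. By Lemma 2(i), outside an event of probability $2\tau^2e^{-\tau\alpha^2/4}$, every sample in this segment based on at least $\tau/4$ observations is below $3\alpha$.

By Lemma 2(ii), a sample of channel $k$ based on fewer than $n_0$ observations exceeds $3\alpha$ whenever

$$U_k(t)>1-(1-3\alpha)^{n_0}.\tag{9}$$

The number of $t\in(\tau/2,\tau]$ satisfying (9) is binomial with mean at least $(1-3\alpha)\sqrt\tau/2$. By Chebyshev's inequality, it is at least $n_0$ for both channels with probability $1-o(1)$.

Suppose that these events hold and $N_k<n_0$. The other channel then has at least $\tau/2-1-n_0\ge\tau/4$ observations throughout the second half of the segment. Channel $k$ therefore wins every slot of that half satisfying (9). This gives $N_k\ge n_0$, a contradiction.

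*Step 2: An auxiliary run.* Using the same stacks and uniform variables, follow Algorithm 1 in segment 1 and always sense channel 1 afterwards. Continue to compute the samples and to run the detector. If this run has

$$\theta_1(t)>\theta_2(t)\quad\text{for all }\tau<t\le T,\tag{10}$$

then, by induction on $t$, it coincides with the run of Algorithm 1. We estimate the probability of (10) in the auxiliary run.

For $v\ge2$, let $\sigma_v$ be the first slot of segment $v$ with an alarm, if there is one. On the event of Step 1, Lemma 1(ii) and induction show that $\sigma_v$ exists, lies in the first $w$ slots of its segment, and is the only alarm there. The history of channel 2 remains the first $N_2$ entries of $X_{2,1}$.

*Step 3: The slots $\tau<t\le\sigma_2$.* The history of channel 1 consists of the first $N_1$ entries of $X_{1,1}$ and the first $t-\tau-1$ entries of $X_{1,2}$. All these entries have mean at least $2\alpha$. Apply Lemma 2(i) with a union bound over $t\le\tau+w$ and, separately for each channel, over the values $N_k\ge n_0$. We obtain $\theta_1(t)>3\alpha/2>\theta_2(t)$ in all these slots, outside a further event of probability at most

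$$2w\sum_{n\ge n_0}e^{-n\alpha^2/4}=O\big(\tau^{-\beta\alpha^2/4}\ln\tau\big)=o(1).$$

*Step 4: The slots $t>\sigma_2$.* Since $\alpha\le\eta/2$, the same argument gives $\theta_2(t)<\eta$ in all these slots, outside a further event of probability at most

$$T\sum_{n\ge n_0}e^{-n\eta^2/4}=O\big(T\tau^{-5/2}\big)=o(1).$$

For a fixed $\sigma>\tau$, consider the sample of channel 1 in slot $\sigma+n+1$ formed from the observations in slots $\sigma+1,\dots,\sigma+n$. Let $B_\sigma$ be the event that this sample is at most $\eta$ for some $0\le n<T-\sigma$. In the auxiliary run, these observations are fixed stack entries with means at least $0.2$. Both parts of Lemma 2, together with (8), give $\mathbb P[B_\sigma]\le1/(2V)$.

The event $B_\sigma$ involves only variables used after slot $\sigma$, so it is independent of $\{\sigma_v=\sigma\}$. Therefore

$$\sum_{v=2}^V\sum_\sigma\mathbb P\big[\{\sigma_v=\sigma\}\cap B_\sigma\big]\le\frac{V-1}{2V}<\frac12.$$

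On the event of Step 1, if no $B_{\sigma_v}$ occurs, then $\theta_1(t)>\eta$ for every $t>\sigma_2$. This is because the history of channel 1 consists of its observations since the latest alarm.

Combining the steps, (10) holds with probability at least $1/2-o(1)$. Algorithm 1 then loses $1/2$ in each of the $(V-1)\tau\ge T/2$ slots after segment 1. Hence $R(T)\ge(1/8-o(1))T$. ∎

The example does not depend on our reading of the hypotheses in [1]. Its segment length is exponential in $w$, so replacing (A2) by any polynomial requirement would not help. With high probability, both channels hold at least $2w$ observations at the first change. If one takes $\Delta_V=0$ and $Q_V=\infty$, the bound becomes $2T/V+o(T)$ and still fails for $V>20$. Finally, Bernoulli channels are Markov chains with identical transition rows, so the example also belongs to the Markovian model.

### C. Cases in Which the Original Bound Holds

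If $w_2\le162$, then (7) shows that (2) holds for every policy, since its right-hand side is at least $T$. This range includes the window sizes 32 and 156 used in the simulations of [1]. Our results do not contradict those simulations.

The bound also holds for Algorithm 1 on Bernoulli channels when $V=1$. For this side remark only, we use the theorem of [9] that TS with uniform priors has regret $O(\ln T)$, with a constant depending only on the means. By the proof of Lemma 1, Algorithm 1 coincides with TS outside an event of probability $2/T$. Its regret is thus at most $C_1+2\sqrt T+2$ for a suitable $C_1$. The arithmetic-geometric mean inequality gives $Q_1\ge\sqrt T$, and (2) follows.

## VI. Conclusions

The regret bound stated for TSCD in [1] can fail for every $V\ge2$, because a channel that is no longer sensed is never reset. With one probe every $\lceil\sqrt w\,\rceil$ slots, the same inequality holds for Bernoulli channels under (A1) and (A2). The probes also make the proof short: they supply every channel with fresh observations at a known rate, so detection and learning both reduce to union bounds on Hoeffding's inequality.

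## References

[1] S. Ye, T. Wang, and S. Wang, "Thompson sampling based dynamic spectrum access in non-stationary environments," *IEEE Trans. Cogn. Commun. Netw.*, 2023, doi: 10.1109/TCCN.2023.3237578.

[2] Y. Cao, Z. Wen, B. Kveton, and Y. Xie, "Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit," in *Proc. Int. Conf. Artif. Intell. Stat.*, 2019.

[3] E. Kaufmann, N. Korda, and R. Munos, "Thompson sampling: An asymptotically optimal finite-time analysis," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2012.

[4] F. Liu, J. Lee, and N. Shroff, "A change-detection based framework for piecewise-stationary multi-armed bandit problem," in *Proc. AAAI Conf. Artif. Intell.*, 2018.

[5] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, vol. 23, 2022.

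[6] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Detection augmented bandit procedures for piecewise stationary MABs: A modular approach," arXiv:2501.01291, 2025.

[7] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli, "Detection augmented learning in non-stationary bandit environments," arXiv:2610.25782, 2026.

[8] H. Qi, F. Guo, and L. Zhu, "Forced exploration in bandit problems," arXiv:2312.07285, 2023.

[9] S. Agrawal and N. Goyal, "Analysis of Thompson sampling for the multi-armed bandit problem," in *Proc. Annu. Conf. Learn. Theory*, 2012.

[10] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2011.

[11] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits," arXiv:1905.13159, 2019.

[12] G. Mendelson and E. Tadmor, "Fooling algorithms in non-stationary bandits using belief inertia," arXiv:2511.05620, 2025.

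[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2020.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
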